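# The Drift Threshold of User-Oriented Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

User-oriented robust reinforcement learning (UOR-RL) ranks environments by a policy's expected return and weights the ranks according to a user's preference. Without a simulator, this objective must be learned from one stream of episodes, while the hidden environment keeps changing. The existing guarantee for accuracy $\epsilon$ requires the expected return to drift by $\Delta=O(\epsilon^3)$ per episode. We determine how much drift can really be tolerated, and at what cost. For every bounded, non-constant preference, learning is possible up to $\Delta=\Theta(\epsilon)$ and impossible beyond it, even with infinitely many episodes. Below this threshold, the number of episodes needed is $\exp(\Theta(\sqrt{\Delta/\epsilon^3}))$, up to polynomial factors. We also determine the minimax evaluation error, up to universal constants, for every stream length, drift and preference. The preference enters through one explicit index, and the dimension of the environment parameter does not enter at all. The upper bounds use a cascade of Taylor expansions that removes sampling noise without ever treating the environment as frozen.

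## 1 Introduction

A policy trained by reinforcement learning (RL) often runs under physical conditions, such as friction or load, that it cannot observe. Optimizing the average over these conditions ignores failures, while optimizing the worst case can be very conservative. You et al. [1] proposed the *user-oriented robustness (UOR)* metric, which lets a user choose between the two by weighting environments according to their rank in expected return.

Learning this metric is difficult because one low return may come either from a bad environment or from bad luck in a good one. A simulator separates the two by repeating an environment. A deployed system can rely only on consecutive environments being similar. The distribution-free algorithm of [1], DF-UOR-RL, therefore averages clusters of consecutive episodes. A cluster needs order $\epsilon^{-2}$ episodes or more, and the expected return may move by only $O(\epsilon)$ across it. The drift $\Delta$ per episode must thus be $O(\epsilon^3)$. Under this condition, the guarantee in [1] uses $O(\epsilon^{-(2d+4)})$ episodes per evaluation, where $d$ is the dimension of the environment parameter.

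This leaves open when a robust policy can be learned from such a stream at all. We show that the minimax error of evaluating a policy under preference $W$ from $n$ episodes is, up to universal constants,

$$
\frac1{\sqrt n}+\kappa_L(W)\Big(\frac{\Delta}{L^2}\Big)^{1/3},
\qquad L=\min\Big\{\frac1\Delta,\ \log\big(e+n\Delta^{2/3}\big)\Big\}.
\tag{1}
$$

The index $\kappa_L(W)$ ranges from $0$ for the average case to order $L$ for the worst case. For a fixed bounded, non-constant preference, the error falls to order $\Delta$ as $n$ grows. Cluster averaging stalls at order $\Delta^{1/3}$.

Our contributions are the following.

- We design an estimator that attains (1) on every drifting sequence, with no assumption on the distribution of returns beyond boundedness.
- We prove a matching lower bound for each individual preference, already with $d=1$.
- For policy training, we raise the tolerable drift from order $\epsilon^3$ to order $\epsilon$ and show that this is optimal. Polynomial sample complexity is possible exactly when $\Delta=O(\epsilon^3\log^2(1/\epsilon))$.

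## 2 Problem Statement

### 2.1 Preliminary

A parameterized Markov decision process (PMDP) has transitions and rewards that depend on a parameter $p$, which is fixed within an episode. We normalize the return of an episode to $[0,1]$ and write $J(\pi,p)$ for its expectation under a policy $\pi\in\Pi$.

A *preference* is a non-increasing function $W:(0,1)\to[0,\infty)$ with integral one. We write $W(0)=\sup W$. For a distribution $\mu$ with distribution function $F_\mu$ and quantile function $Q_\mu$, let

$$
\mathcal E_W(\mu)=\int_0^1Q_\mu(u)W(u)\,du .
$$

The UOR metric $\mathcal E(\pi)$ is $\mathcal E_W$ of the law of $J(\pi,p)$, with $p$ drawn from the environment distribution $\mathbb D$. This quantile form, also used in the proofs of [1], is a spectral risk measure [2]. The choice $W=\alpha^{-1}\mathbf 1_{(0,\alpha)}$ gives the conditional value at risk $\mathrm{CVaR}_\alpha$, which is the objective of EPOpt [3].

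Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### 2.2 Drifting UOR-PMDP

#### Definition

A hidden sequence $p_1,p_2,\dots$ is chosen in advance, possibly at random. In episode $t$, the learner picks a policy and observes a fresh trajectory from the environment $p_t$, with return $Y_t$. The learner knows $W$ and the following bound $\Delta\in(0,1]$.

**Assumption 1 (drift).** $|J(\pi,p_{t+1})-J(\pi,p_t)|\le\Delta$ for all $\pi\in\Pi$ and all $t$.

In *evaluation*, one policy runs for $n$ episodes on a fixed sequence. The returns are then independent, with means $x_t=J(\pi,p_t)$. The target is $\mathcal E_W(\mu_n)$, where $\mu_n$ is the empirical distribution of $x_1,\dots,x_n$.

In *training*, the goal is a policy whose metric is within $\epsilon$ of $\max_{\pi\in\Pi}\mathcal E(\pi)$. For this the stream must be representative of $\mathbb D$.

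**Assumption 2 (mixing).** For some known $\tau\ge1$ and all $t\ge0$, almost surely,

$$
\sum_{j\ge1}D_{TV}\big(\mathrm{Law}(p_{t+j}\mid p_1,\dots,p_t),\,\mathbb D\big)\le\tau .
$$

These assumptions correspond to the two parts of Assumption 5 in [1]. Here drift is measured in expected return, and mixing is conditional on the whole past.

#### Properties

Let $\nu=-dW$, a nonnegative measure on $(0,1)$ with $\int\alpha\,\nu(d\alpha)\le1$. Put $g_\alpha(y)=\min\{y,\alpha\}-\alpha y$ and

$$
D_\alpha(\mu)=\alpha\big(\mathrm{mean}(\mu)-\mathrm{CVaR}_\alpha(\mu)\big)=\int_{\mathbb R}g_\alpha(F_\mu(v))\,dv .
$$

Reflecting $\mu$ exchanges $D_\alpha$ and $D_{1-\alpha}$. With the concave function $g_W=\int g_\alpha\,\nu(d\alpha)$, Fubini's theorem gives

$$
\mathcal E_W=\mathrm{mean}-D_W,\qquad
D_W(\mu)=\int D_\alpha(\mu)\,\nu(d\alpha)=\int_{\mathbb R}g_W(F_\mu(v))\,dv .
\tag{2}
$$

For $L\ge1$, we define the *preference index*

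$$
\kappa_L(W)=\int_0^1W(u)\,\mathrm{clip}_{[-L,L]}\Big(\log\frac{1-u}{u}\Big)\,du .
$$

This is $D_W$ of a standard logistic variable clipped at $\pm L$. It is non-decreasing in $L$ and at most $L$, and its limit $\kappa=\kappa_\infty(W)$ is at most $W(0)$.

Write $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $\ell_L(\alpha)=\bar\alpha\min\{L,\log(1/\bar\alpha)\}$. Then

$$
\tfrac14\int\ell_L\,d\nu\ \le\ \kappa_L(W)\ \le\ 2\int\ell_L\,d\nu .
\tag{3}
$$

To see this, take $\alpha\le1/2$ by symmetry and consider $\int_{-L}^Lg_\alpha(1/(1+e^{-v}))\,dv$. The integrand is at most $\alpha$, and at least $\alpha/4$ on $[-\log(1/\alpha),0]$. Its integral over $\mathbb R$ is the binary entropy of $\alpha$, which is at most $2\alpha\log(1/\alpha)$.

## 3 Solutions for Drifting UOR-PMDP

From now on,

$$
\Lambda=\log(e+n\Delta^{2/3}),\qquad L=\min\{1/\Delta,\Lambda\},\qquad h=(\Delta/L^2)^{1/3}.
$$

All proofs are in the appendix.

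### 3.1 Drift-Tolerant Evaluation

#### Algorithm Design

DF-UOR-RL applies $\mathcal E_W$ to the empirical distribution of cluster averages. No choice of cluster size removes its cubic restriction on the drift.

**Proposition 1.** Let $W$ be bounded and non-constant. For every cluster size, there is a sequence satisfying Assumption 1 on which the error of this estimate tends to at least $c_W\Delta^{1/3}$ as the number of clusters grows. Here $c_W>0$ depends only on $W$.

Our estimator approximates $f(x_t)$ for smooth $f$ by treating near and distant episodes differently. For $z=(z_1,\dots,z_k)$, define

$$
(\mathsf B_zf)(y)=\sum_{i=0}^k\frac{f^{(i)}(y)}{i!}S_i(y),\qquad
S_i(y)=\binom ki^{-1}\sum_{\substack{A\subseteq\{1,\dots,k\}\\|A|=i}}\ \prod_{l\in A}(z_l-y).
$$

This is the Taylor polynomial of $f$ at $y$, with powers replaced by products of distinct samples. It is affine in each sample, so independent noise in the samples creates no bias.

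The expansion point $y$ remains to be chosen. We regard $\mathsf B_zf$ as a function of $y$ and expand it again, with twice as many samples taken farther from episode $t$. Formally, let $K=2^{j_*}$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. Given $Z_0,\dots,Z_{2K-1}$, the *cascade* is

$$
f_{-1}=f,\qquad f_j=\mathsf B_{(Z_i)_{i\in I_j}}f_{j-1}\quad(0\le j\le j_*),\qquad \mathrm{Cas}(f)=f_{j_*}(Z_0).
$$

Each step makes the expected function flat on a wider interval around $x_t$. The next step can therefore use samples that have drifted farther.

We apply the cascade to a smoothed hinge. Let $\varphi(x)=(x-\sin x)/x^3$. For an integer $r\ge2$ and $s>0$, let $\xi$ have density $\chi(x)\propto\varphi(x/(C_0rs))^r$, and put

$$
\Phi_u(x)=\mathbb E(u-x-\xi)_+ .
$$

The universal constants $C_0$ and $c_0$ are fixed in the appendix, and $\eta=10^{-5}$.

**Algorithm 1: Drift-Tolerant UOR Evaluation**

*Estimate $\mathrm{CVaR}_\alpha(\mu_n)$ for $\alpha\le1/2$.*

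1. If $\log(1/\alpha)>c_0L/2$, set $m=\lceil L^{1/3}\Delta^{-2/3}\rceil$. Split the stream into clusters with sizes in $[m,2m)$, or one cluster if $n<m$. Replace each return by its cluster average and let $\hat V_\alpha$ be the resulting $\mathrm{CVaR}_\alpha$. Otherwise, use steps 2–4.
2. Let $K$ be the largest power of two not exceeding $c_0L$. Set $m=\lceil(K\Delta)^{-2/3}\rceil$, $s=4m\Delta/\eta$ and $r=\lceil\log(1/\alpha)\rceil+1$.
3. For each $t$, take $3K$ consecutive clusters of size $m$ starting at $t$, going forward if $t\le n/2$ and backward otherwise. Let $Z_1,\dots,Z_{2K-1}$ be the first $2K-1$ cluster averages. Let $Z_0$ be the average of the last $K$ clusters. Call the resulting cascade $\mathrm{Cas}_t$.
4. Set $\hat G(u)=\frac1n\sum_t\mathrm{Cas}_t(\Phi_u)$ and $\hat V_\alpha=\sup_u\{u-\hat G(u)/\alpha\}$.

*Combine the levels.*

5. With $\bar Y$ the average return, set $\hat D_\alpha=\alpha(\bar Y-\hat V_\alpha)$ for $\alpha\le1/2$. For $\alpha>1/2$, use the same procedure at level $1-\alpha$ on the returns $1-Y_t$.
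6. Output $\hat{\mathcal E}=\bar Y-\int\hat D_\alpha\,\nu(d\alpha)$.

Only the last step depends on $W$, so one stream serves all users.

#### Algorithm Analysis

**Theorem 1.** For every $n\ge1$, $\Delta\in(0,1]$ and preference $W$, under Assumption 1, Algorithm 1 satisfies

$$
\mathbb E\,|\hat{\mathcal E}-\mathcal E_W(\mu_n)|\le C\big(n^{-1/2}+\kappa_L(W)\,h\big).
$$

**Theorem 2.** Consider the one-step PMDP whose return is Bernoulli with mean $p\in[0,1]$. For every $n$, $\Delta$, $W$ and every estimator $\hat{\mathcal E}$, there is a sequence satisfying Assumption 1 on which

$$
\mathbb E\,|\hat{\mathcal E}-\mathcal E_W(\mu_n)|\ge c\big(n^{-1/2}+\kappa_L(W)\,h\big).
$$

The two theorems establish (1). Since their constants do not depend on $W$, they also identify the cost of being a more cautious user.

| Preference | Index |
|---|---|
| Average case | $\kappa_L=0$ |
| $W(u)=(k+1)(1-u)^k$ from [1], integer $k$ | $\kappa=1+\frac12+\dots+\frac1k$ |
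| $\mathrm{CVaR}_\alpha$, $\alpha\le1/2$ | $\kappa_L\asymp\min\{L,\log(1/\alpha)\}$ |
| Worst of the $n\ge2$ environments | $\kappa_L\asymp L$ |

### 3.2 Drift-Tolerant Training

#### Algorithm Design

To evaluate a candidate policy with confidence $1-\rho$, we run Algorithm 1 on $\lceil8\log(1/\rho)\rceil$ consecutive segments and take the median. This can replace the metric calculation in each iteration of DF-UOR-RL. For a finite class $\Pi$, we evaluate each policy with confidence $1-\rho/|\Pi|$ and return the best.

#### Algorithm Analysis

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $W$ is bounded, $0<\epsilon\le1$ and $\kappa\Delta\le c\epsilon$. Use segments of length

$$
n=\Big\lceil\frac{C\tau W(0)^2}{\epsilon^2}\exp\Big(C\sqrt{\kappa^3\Delta/\epsilon^3}\Big)\Big\rceil .
$$

For any policy $\pi$, possibly chosen from earlier data, the median is within $\epsilon/2$ of $\mathcal E(\pi)$ with probability at least $1-\rho$. Hence $n|\Pi|\lceil8\log(|\Pi|/\rho)\rceil$ episodes suffice to find an $\epsilon$-optimal policy in a finite class with probability at least $1-\rho$.

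In the regime $\Delta=O(\epsilon^3)$ of [1], with $W$, $\tau$ and $\rho$ fixed, an evaluation costs $O(\epsilon^{-2})$ episodes in every dimension. The next theorem shows that both the drift condition and the exponential factor are necessary.

**Theorem 4.** For every $n$, $\Delta$ and $W$, there are a one-step, two-action PMDP with $d=1$ and two stationary environment processes with the following properties. Both processes satisfy Assumptions 1 and 2 with $\tau\le C/\Delta$. Any learner using $n$ episodes has suboptimality at least $c\,\kappa_L(W)\,h$, with probability at least $1/4$, under one of them. If $L=1/\Delta$, the two processes give the same law to the entire infinite stream of observations.

**Corollary 1.** Fix a bounded, non-constant $W$, and let $c,C$ depend on $W$. Consider learning an $\epsilon$-optimal policy in a finite class, with probability $4/5$, under Assumptions 1 and 2.

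1. If $\Delta\ge C\epsilon$, no number of episodes suffices.
2. If $\Delta\le c\epsilon$, then $\mathrm{poly}(|\Pi|,\tau,1/\epsilon)\exp(C\sqrt{\Delta/\epsilon^3})$ episodes suffice. At least $\exp(c\sqrt{\Delta/\epsilon^3})-e$ are necessary, already for $|\Pi|=2$ and $\tau\le C/\Delta$.
3. As $\epsilon\to0$, sample complexity polynomial in $(|\Pi|,\tau,1/\epsilon)$ is achievable if and only if $\Delta=O(\epsilon^3\log^2(1/\epsilon))$.

## 4 Related Work

When an environment can be repeated, estimating a risk measure of its expected return is a nested simulation problem. Sampling schemes and lower bounds for that setting appear in [4–7]. Tian, Kong and Valiant [8] show that $m$ exact repetitions of each of many coins determine the distribution of their biases to accuracy $\Theta(1/m)$. Under drift, exact repetitions are unavailable. Even granting that rate, treating a window as frozen gives the bound $1/m+m\Delta$, which is at best of order $\sqrt\Delta$. Theorem 1 reaches order $\Delta$.

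Non-stationary bandits and risk-sensitive RL [9, 10] aim to track the current environment. The UOR metric depends only on the distribution of expected returns over time. Our results show that it can be estimated far more accurately than any single expected return.

The closest statistical work concerns the $L_1$ norm of a signal in Gaussian white noise, which is analogous to the single case $\Delta=1/n$. Lepski, Nemirovski and Spokoiny [11] and Han, Jiao and Mukherjee [12] obtain the upper bound $(n\log n)^{-1/3}$ for Lipschitz signals. The matching lower bound in [12] is for larger Besov classes, so it does not conflict with (1). Our thresholds arise from much longer streams, with $\log n$ as large as $1/\Delta$, and with an unknown noise law.

Several of our tools are established. Taylor expansion around a pilot, with unbiased estimates of powers, is used in [12]. The operator $\mathsf B_z$ is the polar form, or blossom [13], of a Taylor polynomial. Step 4 uses the variational formula for CVaR [14]. Lower bounds from moment-matching priors obtained by duality go back to [11, 15]. What we add is the iterated expansion over growing time windows, a smoothing that turns its bias into a shift of the CVaR threshold, and priors that separate all quantile levels at once.

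## 5 Conclusion

A hidden, drifting environment permits user-oriented robust learning up to a drift of order $\epsilon$, and with polynomially many episodes up to order $\epsilon^3\log^2(1/\epsilon)$. For evaluation, formula (1) is sharp in the stream length, the drift and the preference simultaneously. These results are statistical and do not address the computational cost of policy search. They assume a known drift bound. The constants are not optimized, and we do not claim that the polynomial prefactor in Theorem 3 is optimal.

## Appendix A: Proof of Theorems and Corollary

### A.1 Proposition 1

Use Bernoulli returns and let $m$ be the cluster size. On the constant sequence $x_t=1/2$, the limiting error is $D_W$ of the law of $\mathrm{Bin}(m,1/2)/m$. Since $g_W>0$ on $(0,1)$, this is positive for each $m$. The central limit theorem and Fatou's lemma then bound it below by $c_W/\sqrt m$.

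For $m\ge2$, let $x_t$ instead rise and fall linearly in alternate clusters, with slope $b=\min\{\Delta,1/m\}$ and cluster mean $1/2$. The limiting estimate is within $W(0)/\sqrt m$ of $1/2$. The true value is

$$
\tfrac12-b\sum_{i=1}^{m-1}g_W(i/m)\le\tfrac12-c_W\min\{m\Delta,1\}.
$$

Use the first sequence if $m\le A\Delta^{-2/3}$ and the second otherwise, with $A$ large in terms of $W$. ∎

### A.2 Theorem 1

**Lemma 1 (cascade).** Let $f$ be entire, with $|f^{(i+1)}(x)|\le Ms^{-i}$ for all $i\ge0$ at a real point $x$. Let $Z_0,\dots,Z_{2K-1}$ be independent, with

$$
|\mathbb EZ_i-x|\le\eta si,\qquad \|Z_i-x\|_2\le sK\qquad(1\le i<2K),
$$

and $\|Z_0-x\|_q\le\eta s(K+q)$ for all integers $q\ge1$. Then

$$
|\mathbb E\,\mathrm{Cas}(f)-f(x)|\le Ms/2,\qquad \|\mathrm{Cas}(f)-f(x)\|_2\le Ms\,C^K .
$$

*Proof.* By translation and scaling, assume $x=0$, $f(0)=0$ and $s=M=1$. Put $k_j=2^j$. Since $S_i'=-iS_{i-1}$, the derivative of $\mathsf B_zf$ telescopes. For any sample values $z_i$ this gives

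$$
f_j'(y)=\frac{f_{j-1}^{(k_j+1)}(y)}{k_j!}\prod_{i\in I_j}(z_i-y).
\tag{4}
$$

*A majorant.* Write $F\preceq G$ if $|F^{(i)}(0)|\le G^{(i)}(0)$ for all $i\ge0$. Products and differentiation preserve this relation. We claim that

$$
f_j'\preceq A_je^{2y},\qquad
A_j=\prod_{l=0}^j\prod_{i\in I_l}2e\Big(\frac{|z_i|}{k_l}+2^{j-l+1}\Big),\qquad A_{-1}=1.
\tag{5}
$$

Fix $j$ and put $\lambda_l=2^{l-j-1}$, so that $\sum_{l\le j}\lambda_l<1$. We have $f'\preceq e^y$ and

$$
z_i-y\preceq(|z_i|+k_l/\lambda_l)\,e^{\lambda_ly/k_l}.
$$

If $f_{l-1}'\preceq ae^{by}$ with $b\le2$, then (4) and $k!\ge(k/e)^k$ give

$$
f_l'\preceq a\,e^{(b+\lambda_l)y}\prod_{i\in I_l}2e\big(|z_i|/k_l+1/\lambda_l\big).
$$

Iterating over $l=0,\dots,j$ proves (5). We will also use

$$
\prod_{l=0}^j(6e\,2^{j-l})^{k_l}\le2^{\sum_lk_l(j-l+5)}\le2^{12k_j}.
\tag{6}
$$

*Second moment.* We have $\|Z_i\|_2/k_l\le2^{j_*-l}$. Independence and (6) thus give $\|A_j\|_2\le2^{12K}$ for all $j\le j_*$. At level $j$, the terms $S_i(0)$ are independent of $f_{j-1}$ and satisfy $\|S_i(0)\|_2\le K^i$. Hence

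$$
\|f_j(0)-f_{j-1}(0)\|_2\le2^{12K}\sum_{i\ge1}\frac{2^{i-1}K^i}{i!}\le2^{12K}e^{2K}.
$$

Using $a^q/q!\le e^a$, we also get

$$
\mathbb Ee^{6|Z_0|}\le\sum_{q\ge0}(6\eta)^qe^{K+q}\le2e^K.
\tag{7}
$$

By (5), $|f_{j_*}(Z_0)-f_{j_*}(0)|\le A_{j_*}e^{2|Z_0|}$, and the two factors are independent. Summing these $j_*+2$ increments proves the second claim.

*Bias.* Let $\bar f_j$ be the functions obtained with $z_i=\mathbb EZ_i$. The cascade is affine in each of $Z_1,\dots,Z_{2K-1}$, so $\mathbb E\,\mathrm{Cas}(f)=\mathbb E\bar f_{j_*}(Z_0)$.

For $i\in I_l$ we have $|z_i|\le2\eta k_l$, so (6) gives $A_{j-1}\le64^{k_j}$. Substituting (5) for $\bar f_{j-1}'$ into (4), and using $128e<350$, yields

$$
\bar f_j'\preceq G_j(y):=e^{2y}\big(350\,(y/k_j+2\eta)\big)^{k_j}.
$$

The sample means at level $j+1$ are at most $b=4\eta k_j$ in absolute value. Therefore

$$
|\bar f_{j+1}(0)-\bar f_j(0)|\le\int_0^bG_j\le b\,(2100\,\eta e^{8\eta})^{k_j}\le4\eta k_j2^{-k_j}.
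$$

These terms sum to at most $8\eta$, and $|\bar f_0(0)|\le\eta$. Finally, Cauchy–Schwarz, (7) and $\|Z_0\|_{2K}\le3\eta K$ give

$$
\mathbb E|\bar f_{j_*}(Z_0)-\bar f_{j_*}(0)|\le\mathbb E\big[|Z_0|\,G_{j_*}(|Z_0|)\big]\le(2e^K)^{1/2}(1750\eta)^K<0.05 .
$$

The total is below $1/2$. ∎

**Lemma 2 (smoothing).** For a suitable $C_0$, the density $\chi$ is entire, $|\chi^{(i)}|\le s^{-i}\chi$ on $\mathbb R$ for all $i\ge0$, and $\|\xi\|_r\le Crs$.

*Proof.* The function $\varphi$ is entire and satisfies $\varphi(x)\asymp(1+x^2)^{-1}$ on $\mathbb R$. Moreover,

$$
\varphi^{(i)}(x)=\tfrac12\int_0^1v^i(1-v)^2\cos(vx+i\pi/2)\,dv .
$$

For $i\ge1$ the weight vanishes at both endpoints. Two integrations by parts give $|\varphi^{(i)}(x)|\le Ci^2/(1+x^2)\le C_0^i\varphi(x)$. Leibniz's rule then gives $|(\varphi^r)^{(i)}|\le(C_0r)^i\varphi^r$, which rescales to the derivative bound. The moment bound follows from $\int|x|^r\varphi^r\le C^r$ and $\int\varphi^r\ge c^r$ for $r\ge2$. ∎

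**Proof of Theorem 1.** We show that for $\alpha\le1/2$,

$$
\mathbb E|\hat V_\alpha-\mathrm{CVaR}_\alpha(\mu_n)|\le C\big(n^{-1/2}+\min\{L,\log(1/\alpha)\}\,h\big).
\tag{8}
$$

By reflection, this gives $\mathbb E|\hat D_\alpha-D_\alpha(\mu_n)|\le C(\bar\alpha n^{-1/2}+\ell_L(\alpha)h)$ for all $\alpha$. Integrating against $\nu$ and using (2) and (3) then proves the theorem.

*Case 1: $\log(1/\alpha)>c_0L/2$.* It suffices to bound the error by $C(n^{-1/2}+Lh)$, where $Lh=(\Delta L)^{1/3}$. This is trivial if $L=1/\Delta$, so let $L=\Lambda$. The error is at most the largest distance between an $x_t$ and its cluster's average return. If $n<m$, this has expectation at most $m\Delta+n^{-1/2}$. Otherwise there are at most $e^L$ clusters, and Hoeffding's inequality gives the bound $2m\Delta+C\sqrt{L/m}$. Both $m\Delta$ and $\sqrt{L/m}$ are at most $2Lh$.

*Case 2: $\log(1/\alpha)\le c_0L/2$.* Now $c_0L>1$, so $K$ is well defined. Since $K\Delta\le1$, we have $m\le2(K\Delta)^{-2/3}$ and $s\le Cc_0^{-2/3}h$. For small $c_0$, $\Lambda$ is large, and

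$$
N:=\frac n{3Km}\ge\frac{e^\Lambda-e}{6\Lambda^{1/3}}\ge e^{\Lambda/2}\ge2 .
$$

In particular, all windows fit in the stream.

We check the hypotheses of Lemma 1 at $x=x_t$. The choice of $m$ gives $m^{-1/2}\le Km\Delta$. For $i\ge1$, we thus have $|\mathbb EZ_i-x_t|\le im\Delta$ and $\|Z_i-x_t\|_2\le3Km\Delta$. By Hoeffding's inequality,

$$
\|Z_0-x_t\|_q\le3Km\Delta+\sqrt{q/(Km)}\le4(K+q)m\Delta .
$$

All hypotheses on the samples therefore hold with $s=4m\Delta/\eta$.

*Bias.* Let $H$ be the distribution function of $\xi$. Integrating the bound of Lemma 2 gives $|H^{(i)}|\le s^{-i}H$. Since $\Phi_u'(x)=-H(u-x)$, Lemma 1 applies with $M=H(u-x_t)$:

$$
|\mathbb E\,\mathrm{Cas}_t(\Phi_u)-\Phi_u(x_t)|\le\tfrac s2H(u-x_t).
$$

As $0\le H'\le H/s$, moving $u$ by $s$ in either direction changes $\Phi_u(x_t)$ by at least $(1-e^{-1})sH(u-x_t)$. Let $X\sim\mu_n$ be independent of $\xi$, and put $G(u)=\mathbb E(u-X-\xi)_+$. Averaging over $t$ gives

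$$
G(u-s)\le\mathbb E\hat G(u)\le G(u+s).
$$

For integrable $U$, $\mathrm{CVaR}_\alpha(U)=\sup_u\{u-\mathbb E(u-U)_+/\alpha\}$ [14]. Hence $\sup_u\{u-\mathbb E\hat G(u)/\alpha\}$ is within $s$ of $\mathrm{CVaR}_\alpha(X+\xi)$.

Also, $\mathrm{CVaR}_\alpha(U)$ is the minimum of $\mathbb E[\zeta U]$ over $0\le\zeta\le1/\alpha$ with $\mathbb E\zeta=1$. Hölder's inequality therefore gives

$$
|\mathrm{CVaR}_\alpha(X+\xi)-\mathrm{CVaR}_\alpha(X)|\le\alpha^{-1/r}\|\xi\|_r\le Cs\log(1/\alpha).
$$

*Fluctuation.* Put $\Xi=\hat G-\mathbb E\hat G$. Cascades with $|t-t'|\ge6Km$ are independent, so Lemma 1 gives $\|\Xi(u)\|_2\le2sC^KN^{-1/2}$. The same lemma shows that $\|\Xi(u)\|_2\to0$ as $u\to-\infty$.

Differentiation in $u$ commutes with the cascade and with the expectation, since the samples are bounded. Lemma 1 applies to $\partial_u\Phi_u=H(u-\cdot)$ with $M=\chi(u-x_t)$. Thus

$$
\int\|\Xi'(u)\|_2\,du\le sC^K\,\frac1n\sum_t\int\chi(u-x_t)\,du=sC^K .
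$$

In particular, $\Xi(-\infty)$ exists almost surely and equals zero. From $\sup\Xi^2\le2\int|\Xi\,\Xi'|$ and Cauchy–Schwarz, we obtain

$$
\alpha^{-1}\,\mathbb E\sup_u|\Xi(u)|\le2s\,e^{c_0L/2}C^{c_0L}e^{-\Lambda/8}\le2s
$$

once $c_0$ is small enough. Here $C$ is the constant of Lemma 1, which does not depend on $c_0$. The bias and fluctuation bounds together give (8). ∎

### A.3 Theorem 2

We first construct priors that share many moments but have different quantiles. Put $\alpha_0=e^{-6.5}$. For measures, $\|\cdot\|$ denotes total variation norm.

**Lemma 3.** For every integer $k\ge20$, there are five pairs $(P_0,P_1)$ of laws of $\theta\in[-1,1]$ with the following properties.

1. The two laws in each pair have the same first $k$ moments.
2. Each law has mass at least $e^{-16k}$ at each end of its support.
3. For each $\alpha\le\alpha_0$, there are a pair and an interval $I\subseteq(-1,0)$ of length at least $c\min\{1,\log(1/\alpha)/k\}$ such that

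$$
P_0(\theta\le v)\le\alpha/2,\qquad P_1(\theta\le v)\ge4\alpha\qquad(v\in I).
$$

*Proof.* Let $l_0,\dots,l_{r-1}$ be the Lagrange basis for the nodes $iy/r$, $0\le i<r$. Put

$$
\sigma_{r,y}=\delta_{-y}-\sum_il_i(-y)\,\delta_{iy/r}.
$$

Since $|l_i(-y)|\le(2r)^{r-1}/(i!\,(r-1-i)!)$, we have $\|\sigma_{r,y}\|\le1+4^{r-1}e^r$. For a real polynomial $q$, the interpolation remainder formula gives

$$
\Big|\int q\,d\sigma_{r,y}\Big|\le\frac{(2y)^r}{r!}\max_{[-y,y]}|q^{(r)}| .
\tag{9}
$$

*One scale.* Let $1\le r\le k$ and $y_r=e^{-22}r/(8k)$. Suppose that $q$ has degree at most $3k$ and $|q|\le1$ on $[-1,1]$. Bernstein's growth inequality $|q(\cos\zeta)|\le e^{3k|\operatorname{Im}\zeta|}$ implies $|q(z)|\le e^{4k|\operatorname{Im}z|}$ for $|z|\le1/2$. Cauchy's estimate on circles of radius $r/(4k)$ then bounds the right side of (9), for $y=y_r$, by $(8eky_r/r)^r=e^{-21r}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1,1]$ with $\|\omega\|\le e^{-21r}$ that agrees with $\sigma_{r,y_r}$ on polynomials of degree at most $3k$. Define the signed measure $\lambda_r$ by

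$$
\delta_{-y_r}+\lambda_r=\Big(\frac{1-x^2}{1-y_r^2}\Big)^k(\sigma_{r,y_r}-\omega).
$$

The measure displayed annihilates polynomials of degree at most $k$. The multiplier equals one at $-y_r$ and is at most $e^{r-kx^2}$. Since the interpolation nodes are nonnegative,

$$
1+\|\lambda_r\|\le e^{4r},\qquad |\lambda_r|\big((-\infty,-v]\big)\le e^{-20r-kv^2}\quad(v>0).
\tag{10}
$$

*Combining scales.* Each $j\in\{0,1,2,3\}$ gives one pair, as follows. For every $r\le k$ of the form $2^j16^i$ with $i\ge0$, give $P_1$ the measure $e^{-5r}(\delta_{-y_r}+\lambda_r^+)$ and $P_0$ the measure $e^{-5r}\lambda_r^-$. Shift both to the left by $X_r=6\sqrt{r/k}$. The two totals have equal moments of orders $0,\dots,k$, and mass at most $\sum_{r\ge1}e^{-r}<0.6$. Add to each an atom of mass $e^{-16k}$ at $-7$, and put the remaining mass at $7$.

Fix one of these $r$ and let $v\in(-X_r-y_r,-X_r)$. Then $P_1(\theta\le v)\ge e^{-5r}$. By (10), the contributions to $P_0(\theta\le v)$ are at most:

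- $e^{-20r}$ from scale $r$;
- $2e^{-16r}$ from all larger scales;
- $e^{-20r}$ from all smaller scales $r'$, because $X_r-X_{r'}\ge\frac34X_r$;
- $e^{-16r}$ from the atom at $-7$.

So $P_0(\theta\le v)\le4e^{-16r}$. After rescaling to $[-1,1]$, property 3 holds whenever $6.5r\le\log(1/\alpha)\le13r$. The four pairs together cover $6.5\le\log(1/\alpha)\le6.5k$.

*The remaining levels.* The measure $\sigma=\sigma_{k+1,1}$ annihilates polynomials of degree at most $k$ and has norm at most $e^{4k}$. Give $P_1$ the measure $e^{-5k}\sigma^+$ and $P_0$ the measure $e^{-5k}\sigma^-$. Split the remaining mass equally between $0$ and $1$. On $(-1,0)$ their distribution functions are $e^{-5k}$ and $0$. This covers $\log(1/\alpha)\ge6.5k$. ∎

To turn a prior into a slowly moving sequence, fix an integer $w\ge2$ and use the trapezoid

$$
\psi_i=\min\{i/w,\ 1,\ (9-i/w)_+\},\qquad1\le i\le10w .
$$

Let $\mu_P$ be the law of $\theta\psi_U$, where $\theta\sim P$ and $U$ is an independent uniform index. Write $F_P$ for its distribution function. For $v<0$,

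$$
0.7\,P(\theta\le v)\le F_P(v)\le P(\theta\le v).
\tag{11}
$$

**Lemma 4.** For every $W$, $k\ge20$ and $w\ge2$, there are laws $P,P'$ on $[-1,1]$ with the same first $k$ moments such that

$$
|D_W(\mu_P)-D_W(\mu_{P'})|\ge c\,\kappa_k(W)/k .
$$

Moreover, $F_P$ and $F_{P'}$ take values in $\{0,1\}\cup[e^{-17k},1-e^{-17k}]$.

*Proof.* From each pair in Lemma 3, form the pairs $(1-\beta)P_i+\beta\delta_{-1}$, $i=0,1$, for all multiples $\beta$ of $10^{-4}$ in $[0,3/4]$. Include their mirror images. This gives a bounded number of moment-matching pairs. For each, write $F_0,F_1$ for the distribution functions of the two induced laws of $\theta\psi_U$, and put

$$
\gamma_\alpha(v)=g_\alpha\Big(\frac{F_0(v)+F_1(v)}2\Big)-\frac{g_\alpha(F_0(v))+g_\alpha(F_1(v))}2 .
$$

By concavity, $\gamma_\alpha\ge0$, so different quantile levels cannot cancel. Where $F_0\le\alpha\le F_1$, we have $\gamma_\alpha=\frac12\min\{\alpha-F_0,F_1-\alpha\}$.

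If $\alpha\le\alpha_0$, Lemma 3 and (11) give a pair with $\gamma_\alpha\ge\alpha/4$ on $I$.

If $\alpha_0<\alpha\le1/2$, take the pair and interval belonging to $\alpha_0$, and fix $v\in I$. As $\beta$ runs through the grid, $F_0(v)$ moves from at most $\alpha_0/2$ to more than $1/2$, in steps smaller than $\alpha_0/8$. Throughout, $F_1(v)-F_0(v)\ge\alpha_0/2$. For some $\beta$, we therefore have $\alpha-F_0(v)\in[\alpha_0/8,\alpha_0/4]$, and then $\gamma_\alpha(v)\ge\alpha_0/16$.

The mirror images handle $\alpha>1/2$. Thus, for every $\alpha\in(0,1)$,

$$
\sum_{\text{pairs}}\int\gamma_\alpha(v)\,dv\ge c\,\ell_k(\alpha)/k .
$$

Integrate against $\nu$ and use (2) and (3). For some pair, $D_W$ at the midpoint exceeds the average of its values at the two members by at least $c\kappa_k(W)/k$. Take $P$ to be that midpoint and $P'$ the member with the smaller value.

Both laws have mass at least $e^{-16k}/8$ at each end of their supports. Each end of the support of $\mu_P$ is either $0$, which has mass at least $0.1$, or an end of the support of $P$, which keeps at least $0.7$ of its mass. The same holds for $P'$, and the last claim follows. ∎

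**The hard instances.** Let $c_1=10^{-3}$, let $c_2\le c_1$ be a small constant, and set

$$
w=1+\lceil c_1L^{1/3}\Delta^{-2/3}\rceil,\qquad k=10(1+\lceil c_1L\rceil),\qquad a=c_2(\Delta L)^{1/3}.
$$

A *block* consists of Bernoulli returns with means $p=\frac12+a\theta\psi_i$, $1\le i\le10w$, for one fresh draw of $\theta$. Since $a\le1/2$ and $a/w\le\Delta$, any concatenation of blocks satisfies Assumption 1.

The two hypotheses are $\theta\sim P$ and $\theta\sim P'$. The corresponding laws of $p$ at a uniform position have equal means. Since $k\asymp L$, Lemma 4 and (3) show that their values of $D_W$, and hence of $\mathcal E_W$, differ by

$$
\Gamma\ge c\,a\,\kappa_k(W)/k\ge c\,\kappa_L(W)\,h .
\tag{12}
$$

Given $\theta$, a block has density $\prod_i(1+2a\theta\psi_i(2Y_i-1))$ with respect to fair coins. Expand this product and average over $\theta$. The terms of degree at most $k$ agree under the two hypotheses. By Parseval's identity, the squared total variation distance for one block is at most

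$$
\sum_{k<j\le10w}\binom{10w}{j}(2a)^{2j}.
$$

If $L=1/\Delta$, then $10w=k$ and the distance is zero.

Otherwise $L=\Lambda$. Since $w\le3L^{1/3}\Delta^{-2/3}$ and $k\ge10c_1L$, the $j$-th term is at most $\zeta^j$, where $\zeta=12ec_2^2/c_1<1/2$. The distance for one block is therefore at most $\zeta^{5c_1L}$. Choose $c_2$ so that $\zeta^{5c_1}\le c_1/(2e)$, and note that $n/(9w)+2\le e^L/c_1$. In both cases,

$$
D_{TV}\le\tfrac12\quad\text{for up to } n/(9w)+2\text{ independent blocks.}
\tag{13}
$$

**Proof of Theorem 2.** Let $R$ be the worst-case expected error of the estimator. Comparing the constant sequences $\frac12$ and $\frac12+\frac1{8\sqrt n}$ gives $R\ge cn^{-1/2}$. If $\Lambda$ is below a fixed constant $\Lambda_0$, then $\kappa_L(W)h\le(\Delta L)^{1/3}\le Cn^{-1/2}$, and we are done.

For $\Lambda\ge\Lambda_0$ with $\Lambda_0$ large, concatenate independent blocks and truncate at $n$. There are $B=\lfloor n/(10w)\rfloor\ge e^{\Lambda/2}$ complete blocks. Let $\hat F$ be the empirical distribution function of the $n$ values $\theta\psi_i$, and let $F$ be $F_P$ or $F_{P'}$. Then $\mathbb E|\hat F(v)-F(v)|\le2B^{-1/2}$, and $\hat F(v)=F(v)$ almost surely where $F(v)\in\{0,1\}$.

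By (3), $0\le g_W\le\int\bar\alpha\,d\nu\le6\kappa_k(W)$. For $0<F<1$, concavity gives

$$
|g_W(\hat F)-g_W(F)|\le\frac{g_W(F)\,|\hat F-F|}{\min\{F,1-F\}} .
$$

So, in expectation, $D_W(\mu_n)$ is within $24a\kappa_k(W)e^{17k}B^{-1/2}$ of its population value. Since $k\le20+\Lambda/100$, this is at most $\Gamma/8$ when $\Lambda_0$ is large.

By (13), any estimate of the population value of $D_W$ has expected error at least $\Gamma/4$, averaged over the two hypotheses. On the other hand, $\bar Y-\hat{\mathcal E}$ estimates $D_W(\mu_n)$ with expected error at most $R+n^{-1/2}$. Hence $R+n^{-1/2}\ge\Gamma/8$. Combining this with (12) and $R\ge cn^{-1/2}$ completes the proof. ∎

### A.4 Theorem 3

Let $\epsilon'=\epsilon/C_1$ for a large constant $C_1$, and put $L_*=\sqrt{\kappa^3\Delta/\epsilon'^3}$. Choose the constants in the theorem so that $\kappa\Delta\le\epsilon'$ and $n\ge\tau W(0)^2\epsilon'^{-2}e^{L_*}$.

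We claim that $L\ge L_*$. This is clear if $L_*\le1$. Otherwise $\Delta^{-2/3}\le\kappa^2/\epsilon'^2\le W(0)^2/\epsilon'^2$, so $\Lambda\ge L_*$. Also, $\kappa\Delta\le\epsilon'$ gives $1/\Delta\ge L_*$. It follows that $\kappa h\le\epsilon'$. Conditionally on the past and on the environment sequence, Theorem 1 gives

$$
\mathbb E|\hat{\mathcal E}-\mathcal E_W(\mu_n)|\le C\epsilon'
$$

on each segment.

Let $F$ be the distribution function of $J(\pi,p)$ under $\mathbb D$, and put $U_t=\mathbf 1\{x_t\le v\}-F(v)$. Given $p_1,\dots,p_t$, the data up to time $t$ are independent of later parameters. Assumption 2 therefore bounds by $\tau$ the sum over $t'>t$ of the absolute conditional means of $U_{t'}$. Conditionally on everything before the segment, we get $\mathbb E(\sum_tU_t)^2\le n(1+2\tau)$. Hence

$$
\mathbb E|\mathcal E_W(\mu_n)-\mathcal E(\pi)|\le W(0)\int_0^1\mathbb E|F_{\mu_n}-F|\le W(0)\sqrt{3\tau/n}\le2\epsilon' .
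$$

For large $C_1$, Markov's inequality shows that each segment errs by more than $\epsilon/2$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the median of $q$ segments fails with probability at most $e^{-q/8}$. A union bound over $\Pi$ gives the last claim. ∎

### A.5 Theorem 4

Use the instances of A.3, but replace the final $w$ episodes of each block by an idle period with $p=1/2$ and geometric length of mean $w$. This defines a Markov chain whose states are "idle" and $(\theta,i)$ for $1\le i\le9w$. Started in stationarity, it has the same marginal law of $p$ as before, and it satisfies Assumption 1.

From any state, the chain is idle after $9w$ steps with probability at least $(1-1/w)^{9w}\ge4^{-9}$. By Doeblin's coupling, Assumption 2 holds with $\tau\le Cw\le C/\Delta$.

The first action returns a Bernoulli$(p)$ reward. The second returns a constant, halfway between the first action's two possible metric values. The learner's observations are a function of its own randomness and of the $n$ Bernoulli rewards, drawn whether or not they are used. The block positions have the same law under both hypotheses. Conditioning on them, (13) bounds the total variation distance by $1/2$. If $L=1/\Delta$, the distance is zero for streams of every length.

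Suppose the output policy takes the first action with probability $q$. Its suboptimality is $(1-q)\Gamma/2$ under one hypothesis and $q\Gamma/2$ under the other. The probabilities of $\{q\le1/2\}$ under the former and $\{q>1/2\}$ under the latter sum to at least $1/2$. So under one of them, the suboptimality is at least $\Gamma/4$ with probability at least $1/4$. Now apply (12). ∎

### A.6 Corollary 1

Since $W$ is non-constant, (3) gives $\kappa_L(W)\ge\kappa_1(W)>0$. Apply Theorem 4 with $\Pi$ consisting of the two deterministic policies. Success with probability $4/5$ requires $h\le C\epsilon$.

Because $L\le1/\Delta$, we always have $h\ge\Delta$. This proves the first claim.

The same requirement gives $\log(e+n)\ge L\ge c\sqrt{\Delta/\epsilon^3}$. Together with Theorem 3, this proves the second claim.

For $\Delta\ge\epsilon^3$, the hard instances have $\tau\le C\epsilon^{-3}$. The third claim therefore follows from the second. ∎
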